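# THE COST OF VARYING THE PARAMETERS IN A TWO-MAPPING FIXED POINT ALGORITHM, WITH APPLICATIONS TO CONVEX MINIMIZATION AND LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the last iterate of the inertial modified Ishikawa algorithm is affected by variation of its parameters. Consider two nonexpansive mappings on a Hilbert space with a common fixed point, summable inertia, and relaxation parameters in a fixed compact subinterval of $(0,1)$. If these parameters change at most $k$ times, the worst-case residual after $N$ iterations has exact order $N^{-1/2^{k+2}}$. Thus each change takes a square root of the rate, and unrestricted changes leave no rate at all. For two composite convex problems with a common minimizer and step sizes bounded away from $0$ and $2/L$, a polynomial rate survives. We then consider alternating gradient steps without inertia, whose lengths stay within a small relative distance $\epsilon$ of fixed values below $1/L$. The exponent of the rate $1/N$ drops by an amount of order $\epsilon$ for smooth convex problems, and by an amount between $e^{-C/\epsilon}$ and $e^{-c/\epsilon}$ for least squares problems. All worst cases are taken over spaces of arbitrary dimension.

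**Keywords.** Common fixed points; Forward-backward splitting; Last iterate; Noncommutative Doob inequality; Nonexpansive mappings.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space. Restoring one image from two blurred observations leads to a pair of problems

$$\min_{x\in H}\{f_1(x)+g_1(x)\}\quad\text{and}\quad\min_{x\in H}\{f_2(x)+g_2(x)\},\tag{1.1}$$

where each $f_i$ is convex with a Lipschitz gradient and each $g_i$ is proper, lower semi-continuous, and convex. The solutions of the $i$th problem are the fixed points of the forward-backward operator $\operatorname{prox}_{\mu g_i}(I-\mu\nabla f_i)$; see [1]. A common solution is therefore a common fixed point of two mappings.

For one nonexpansive mapping $T$, the basic method is the iteration $x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n$ of Mann [2]. Das and Debata [3] and Takahashi and Tamura [4] studied two-step schemes for two mappings. In 2023, Thongpaen, Inthakon, Kaewkhao, and Suantai [5] proposed the scheme

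$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\beta_nz_n+(1-\beta_n)T_nz_n,\\ x_{n+1}=\alpha_ny_n+(1-\alpha_n)S_ny_n\end{cases}\tag{1.2}$$

for two families of nonexpansive mappings satisfying the NST\*-condition, and applied it to (1.1). They proved weak convergence when a common fixed point exists, $\sum\theta_n<\infty$, and $\alpha_n,\beta_n$ stay away from $0$ and $1$. Within these limits, the two relaxation sequences may vary freely.

For one mapping, this freedom costs nothing: the Mann residual is $O(N^{-1/2})$ for every such sequence [6]. We ask what it costs for two mappings. The answer depends strongly on the class of mappings.

- For two fixed nonexpansive mappings, $k$ changes of $(\alpha_n,\beta_n)$ give the exact worst-case order $N^{-1/2^{k+2}}$ (Theorems 3.1 and 3.2). The lower bound needs only two linear isometries and two parameter pairs, which may be arbitrarily close.
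- For (1.1) with a common solution and parameters bounded away from the ends of their ranges, there is always a polynomial rate (Theorem 4.1).
- Suppose also that $g_1=g_2=0$ and $\theta_n=0$, and that the step lengths fluctuate by a small relative amount $\epsilon$ around fixed values below $1/L$, where $L$ is the Lipschitz constant of the gradient. Then the loss in the exponent of $1/N$ is of order $\epsilon$ (Theorem 4.2). For least squares, the loss is still positive, but exponentially small in $1/\epsilon$ (Theorem 4.3).

The closest rate results known to us concern subgradient and stochastic gradient methods. Shamir and Zhang [7] and Zamani and Glineur [8] bound the last iterate by comparing it with earlier ones, and we use this idea in Theorems 4.1 and 4.2. Attia et al. [9] obtained step-dependent exponents for randomly sampled smooth functions with a common minimizer. The example in Theorem 4.2 adapts a construction of Harvey et al. [10].

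Among negative results, Evron et al. [11] showed that adversarial sequences of many regression problems admit no uniform rate. Kopecká and Müller [12], following Paszkiewicz, made products of three projections diverge by moving a vector through a chain of blocks, as we also do. Fackler [13] disproved maximal regularity for general time-dependent symmetric forms. In our lower bounds, by contrast, there are only two fixed mappings, their order never changes, and only scalar weights vary.

Section 2 collects the tools. Section 3 treats nonexpansive mappings, Section 4 treats convex minimization and least squares, and Section 5 concludes.

## 2. PRELIMINARIES

We always take $x_0=x_1$, $\theta_n\ge0$, and $\sum_n\theta_n\le\vartheta$ in (1.2). The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\vartheta$ and on the fixed parameter values or bounds in a statement. They never depend on $N$, $k$, $\epsilon$, the space, or the mappings, unless a subscript says so. We write $\|B\|_p$ for the Schatten norm of a matrix, and $\|\psi\|_{BV}=|\psi(0)|+\operatorname{Var}\psi$ for $\psi:[0,1]\to\mathbb C$.

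**Lemma 2.1.** *Let $z_n=x_n+\theta_n(x_n-x_{n-1})$. Suppose that $\|x_{n+1}-v\|^2\le\|z_n-v\|^2+A-e_n$ for $m\le n\le N$, where $A,e_n\ge0$. Then*

$$\max_{m-1\le n\le N+1}\|x_n-v\|^2+\sum_{n=m}^Ne_n\le C\big(\|x_{m-1}-v\|^2+\|x_m-v\|^2+(N-m+1)A\big).$$

*Proof.* Put $M_n=\max_{m-1\le j\le n}\|x_j-v\|^2$. Then $\|z_n-v\|^2\le\|x_n-v\|^2+4(\theta_n+\theta_n^2)M_n$. Hence $M_{n+1}\le(1+2\theta_n)^2M_n+A$, which bounds the maximum. Summing the hypothesis bounds $\sum e_n$. □

**Lemma 2.2** (cf. [7, 8]). *Let $s_n\ge0$ and $A\ge1$. If $\sum_{n=m}^Ns_n\le A(N-m+1)s_m$ for $1\le m\le N$, then $s_N\le2N^{-1/A}\sum_{n=1}^Ns_n$.*

*Proof.* The tails $E_m=\sum_{n=m}^Ns_n$ satisfy $E_{m+1}\le\big(1-\frac1{A(N-m+1)}\big)E_m$. Multiply these inequalities and use $\sum_{j=2}^N1/j\ge\log(N/2)$. □

**Lemma 2.3** ([14, Lemma 2.3]). *Let $f$ be convex with a $1$-Lipschitz gradient, let $g$ be proper, lower semi-continuous, and convex, and put $F=f+g$. For $x^+=\operatorname{prox}_g(x-\nabla f(x))$ and every $v$,*
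$$2F(x^+)\le2F(v)+\|x-v\|^2-\|x^+-v\|^2.$$

The next lemma is Junge's noncommutative Doob inequality, with the order of the constant found by Junge and Xu.

**Lemma 2.4** ([15], [16, Theorems 4 and 6]). *Let $\mathcal E_\nu$ be the trace-preserving conditional expectations onto increasing unital $*$-subalgebras of a matrix algebra, and let $1<q\le3/2$. For every $X\succeq0$, there is $Y$ with $\mathcal E_\nu(X)\preceq Y$ for all $\nu$ and $\|Y\|_q\le C(q-1)^{-2}\|X\|_q$, where $C$ is absolute.*

**Lemma 2.5.** *Let $0\preceq A\preceq I$ act on $\mathbb C^d$, let $B\ne0$ be a matrix with $d$ rows, and let $2<p\le3$. There is an invertible $B^\#$ such that*
$$\|B^\#\|_p\le\frac{C}{p-2}\|B\|_p\quad\text{and}\quad\|(B^\#)^{-1}\psi(A)B\|\le\|\psi\|_{BV}\ \text{ for every }\psi.$$

*Proof.* Let $p_1,p_2,\dots$ be the eigenprojections of $A$, in decreasing order of the eigenvalues, and put $P_\nu=p_1+\dots+p_\nu$. Apply Lemma 2.4 with $q=p/2$, $X=BB^*$, and $\mathcal E_\nu(X)=P_\nu XP_\nu+\sum_{\mu>\nu}p_\mu Xp_\mu$. Enlarge $Y$ slightly to make it invertible, and put $B^\#=Y^{1/2}$. Since $P_\nu BB^*P_\nu\preceq Y$, we have $\|(B^\#)^{-1}P_\nu B\|\le1$. Finally, $\psi(A)=\sum c_\nu P_\nu$ with $\sum|c_\nu|\le\|\psi\|_{BV}$. □

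## 3. MAIN RESULTS

Let $T,S:H\to H$ be nonexpansive with a common fixed point $u$. We measure progress by the residual
$$r(x)=\|x-Tx\|+\|x-Sx\|,$$
which is a $4$-Lipschitz function.

> **Algorithm 1** (the scheme of [5] for two fixed mappings).
>
> **Initial step.** Choose $x_0=x_1\in H$.
>
> **Iterative step.** Put $z_n=x_n+\theta_n(x_n-x_{n-1})$ and $x_{n+1}=V_nz_n$, where
> $$V_n=(\alpha_nI+(1-\alpha_n)S)\circ(\beta_nI+(1-\beta_n)T).$$

A *change* is an index $n\in\{2,\dots,N\}$ with $(\alpha_n,\beta_n)\ne(\alpha_{n-1},\beta_{n-1})$. The changes divide $\{1,\dots,N\}$ into *phases*.

**Theorem 3.1.** *Let $\tau>0$ and $\alpha_n,\beta_n\in[\tau,1-\tau]$. If there are at most $k$ changes, then*
$$r(x_{N+1})\le C\|x_1-u\|\,N^{-1/2^{k+2}},$$
*where $C$ depends only on $\tau$ and $\vartheta$.*

*Proof.* By scaling, assume that $\|x_1-u\|=1$. For $z\in H$ and $y=\beta_nz+(1-\beta_n)Tz$, the identity for the squared norm of a convex combination gives
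$$\|V_nz-u\|^2\le\|z-u\|^2-\tau^2(\|z-Tz\|^2+\|y-Sy\|^2).$$
The numbers $\|y-Sy\|$ and $\|z-Sz\|$ differ by at most $2\|z-Tz\|$. Therefore

$$c\,r(z)^2\le\|z-u\|^2-\|V_nz-u\|^2\le2\|z-u\|\|z-V_nz\|,\qquad\|z-V_nz\|\le3r(z).\tag{3.1}$$

By Lemma 2.1, the iterates stay within $C$ of $u$, and $\sum r(z_n)^2\le C$.

Put $d_n=\|x_{n+1}-x_n\|$ and $D_n=\max\{d_{n-1},d_n\}$. Since $d_n\le\theta_nd_{n-1}+3r(z_n)$, we have $D_n\le C$ and $\sum D_n^2\le C$. Also $\|z_n-x_{n+1}\|\le CD_n$, so (3.1) gives

$$r(x_{n+1})\le C\sqrt{D_n},\qquad D_{n+1}\le C\big(D_n+r(x_{n+1})\big)\le C\sqrt{D_n}.\tag{3.2}$$

If $n$ is not a change, then $d_n\le\|z_n-z_{n-1}\|$, and hence $D_n\le(1+\theta_n+\theta_{n-1})D_{n-1}$. Thus $D_n\le e^{2\vartheta}D_m$ whenever $m\le n$ lie in one phase.

We may assume that $k<N$. Some phase has length at least $N/(k+1)$, and at its last index $D_n\le C\sqrt{(k+1)/N}$. By (3.2), each later phase turns a bound $D$ into $C\sqrt D$. The accumulated constant is at most $C^{1+1/2+1/4+\cdots}=C^2$, and $(k+1)^{1/2^{k+1}}\le2$. Hence $D_N\le CN^{-1/2^{k+1}}$, and (3.2) finishes the proof. □

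Every one of these square roots can occur.

**Theorem 3.2.** *Let $(\alpha,\beta),(\alpha',\beta')\in(0,1)^2$ satisfy $(1-\alpha)(1-\beta')\ne(1-\alpha')(1-\beta)$. There are $c>0$ and $N_0$, depending only on these pairs and $\vartheta$, with the following property. For all $N\ge N_0$ and $k\ge0$, there exist orthogonal linear maps $T,S$ of a Euclidean space, a unit vector $x_1$, and parameters taking only these two values with at most $k$ changes, such that*
$$r(x_{N+1})\ge c\,N^{-1/2^{k+2}}$$
*for every inertial sequence with $\sum\theta_n\le\vartheta$.*

*Proof.* For $k=\lfloor\log_2\log_2N\rfloor$, we have $N^{-1/2^{k+2}}\ge1/2$. We may therefore assume that $2^k\le\log_2N$.

*Step 1: one block.* Given integers $M\ge2$ and $m\ge1$, put $\nu=\pi/(2m)$ and $\omega=\nu\sqrt M$, and suppose that $\omega\le1$. Let $K$ be the skew-symmetric operator on $(\mathbb R^2)^{\otimes M}$ that generates the rotation of all factors with angular speed $\nu$. The curve $\xi(t)=(\cos\nu t,\sin\nu t)^{\otimes M}$ satisfies $\xi'=K\xi$ and $\langle\xi(t),\xi(t')\rangle=\cos^M\nu(t-t')$.

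Differentiating this formula gives $\|K\xi\|=\omega$ and $\|K^2\xi\|\le2\omega^2$. It also shows that the endpoints $\xi(0),\xi(m)$ are orthonormal, and that $K$ maps both into the orthogonal complement of their span. For either endpoint $e$,

$$\sum_{t=0}^{m-1}|\langle\xi(t),e\rangle|\le\frac3\omega,\qquad\sum_{t=0}^{m-1}|\langle K\xi(t),e\rangle|\le2.\tag{3.3}$$

The first bound follows from $\cos^M\nu t\le e^{-\omega^2t^2/2}$ on $[0,m]$. For the second, the function $|\langle K\xi(t),e\rangle|$ is unimodal on $[0,m]$, has integral $1$, and is at most $\omega$.

*Step 2: a chain of blocks.* Let $\eta>0$ be a small constant, and put
$$w_j=\eta\,2^{j-k-1}N^{-1/2^{j+1}},\qquad0\le j\le k+1.$$
For $j\ge1$, take $M_j=2$ and $m_j=\lceil\pi/(\sqrt2w_j)\rceil$. Then take $m_0=N-\sum_{j=1}^km_j$ and $M_0=\lfloor(2m_0w_0/\pi)^2\rfloor$. For $N\ge N_0(\eta)$, we have $m_0\ge N/2$ and $M_0\ge2$. The speeds satisfy $w_j/2\le\omega_j\le w_j$, so they are nondecreasing. Since $w_{j+1}^2/w_j=\eta2^{j-k+1}$,

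$$\sum_{j=0}^k\Big(m_j\omega_j^2+\omega_{j+1}+\frac{\omega_{j+1}^2}{\omega_j}\Big)\le C\eta.\tag{3.4}$$

Place these blocks $H_0,\dots,H_{k+1}$ in one space so that $H_j$ has endpoints $e_j,e_{j+1}$. Here $e_0,\dots,e_{k+2}$ are orthonormal, and the spaces $H_j^\circ=H_j\ominus\operatorname{span}\{e_j,e_{j+1}\}$ are orthogonal to them and to each other. Extend the generator $K_j$ by zero on $H_j^\perp$, and put $K_{-1}=0$.

Let $P=\sum_{j\text{ even}}K_j$ and $Q=\sum_{j\text{ odd}}K_j$. By hypothesis, we can solve
$$(1-\beta)K_T+(1-\alpha)K_S=P,\qquad(1-\beta')K_T+(1-\alpha')K_S=Q$$
for skew-symmetric $K_T,K_S$. Define $T=e^{K_T}$, $S=e^{K_S}$, and $x_1=e_0$. For $0\le j\le k$, phase $j$ has $m_j$ iterations. It uses $(\alpha,\beta)$ for even $j$ and $(\alpha',\beta')$ for odd $j$.

*Step 3: the iterates follow the chain.* Let $\xi_1=e_0,\dots,\xi_{N+1}=e_{k+1}$ list the integer points of the curves in $H_0,\dots,H_k$. Every skew-symmetric $W$ satisfies
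$$\|(e^W-I)x\|\le\|Wx\|,\qquad\|(e^W-I-W)x\|\le\tfrac12\|W^2x\|.$$
Consider an even phase $j$; odd phases are symmetric. Here $\xi_{n+1}=e^P\xi_n$. Moreover, $\|(S-I)(T-I)x\|\le\|K_SK_Tx\|+\|K_T^2x\|$. Expanding $V_n$ therefore gives
$$\varepsilon_n:=\|V_n\xi_n-\xi_{n+1}\|\le C\big(\|P^2\xi_n\|+\|PQ\xi_n\|+\|QP\xi_n\|+\|Q^2\xi_n\|\big).$$
For $x\in H_j$, we have $Px=K_jx$ and
$$Qx=\langle x,e_j\rangle K_{j-1}e_j+\langle x,e_{j+1}\rangle K_{j+1}e_{j+1}.$$
The last vector lies in $H_{j-1}^\circ\oplus H_{j+1}^\circ$, so $PQ\xi_n=0$. By (3.3), the sums of $\|P^2\xi_n\|$, $\|QP\xi_n\|$, and $\|Q^2\xi_n\|$ over the phase are at most $2m_j\omega_j^2$, $4\omega_{j+1}$, and $12\omega_{j+1}^2/\omega_j$, respectively. Hence $\sum\varepsilon_n\le C\eta$ by (3.4).

Put $\xi_0=\xi_1$ and $s_n=\|x_n-\xi_n\|$. Since $\|\xi_n-\xi_{n-1}\|\le\eta$,
$$s_{n+1}\le(1+\theta_n)s_n+\theta_ns_{n-1}+\theta_n\eta+\varepsilon_n.$$
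It follows that $\|x_{N+1}-e_{k+1}\|\le e^{2\vartheta}(\vartheta\eta+\sum\varepsilon_n)\le C\eta$.

*Step 4: the residual.* Let $v=K_{k+1}e_{k+1}/\omega_{k+1}$, a unit vector in $H_{k+1}^\circ$. For $W\in\{K_T,K_S\}$, the vector $Wv$ is a multiple of $K_{k+1}v$. Since $\|K_{k+1}\|\le2\omega_{k+1}$ and $\omega_k\le\omega_{k+1}$, we get $\|W^2v\|\le C\omega_{k+1}^2$. Thus, for $x=x_{N+1}$,
$$|\langle x,Wv\rangle|\le\|x-e^Wx\|+C\omega_{k+1}^2.$$
Now $K_{k+1}v$ equals $Pv$ or $Qv$, and $\langle e_{k+1},K_{k+1}v\rangle=-\omega_{k+1}$. Consequently,
$$r(x_{N+1})\ge|\langle x_{N+1},K_{k+1}v\rangle|-C\omega_{k+1}^2\ge(1-C\eta)\,\omega_{k+1}.$$
Fix $\eta$ small enough, and recall that $\omega_{k+1}\ge\frac\eta2N^{-1/2^{k+2}}$. □

**Remark 3.1.** Constant parameters thus give the exact order $N^{-1/4}$, one change gives $N^{-1/8}$, and $\log_2\log_2N$ changes can leave a residual of order one. The proof shows why. The displacement produced by one weighting of $T$ and $S$ can be as small as the square of the residual. A different weighting turns that residual into a displacement.

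**Corollary 3.1.** *Fix two pairs as in Theorem 3.2, and let $0<\varphi(n)\to0$. There are orthogonal maps $T,S$ of $\ell^2$, a point $x_1$, and parameters taking only these two values such that Algorithm 1 with $\theta_n=0$ satisfies $\limsup_n r(x_n)/\varphi(n)=\infty$.*

*Proof.* With $k=N$, the examples above have $r(x_{N+1})\ge c$ and $r(x_1)\le CN^{-1/2}$. Take such examples of lengths $N_1,N_2,\dots$ and form their direct sum. Scale the $i$th initial point by $2^{-i}$, and run the parameter schedules consecutively.

Put $n_i=N_1+\dots+N_{i-1}$. By (3.1) and nonexpansiveness, the $i$th unscaled component moves by at most $Cn_iN_i^{-1/2}$ before its own schedule starts. Choose $N_i$ so large that this is at most $c/8$ and $\varphi(n_{i+1}+1)\le4^{-i}$. Then $r(x_{n_{i+1}+1})\ge2^{-i}c/2$. □

## 4. APPLICATIONS TO CONVEX MINIMIZATION PROBLEMS

We return to (1.1), and assume that the functions $F_i=f_i+g_i$ have a common minimizer $u$. After multiplying each objective by a constant, we may assume that each $\nabla f_i$ is $1$-Lipschitz. We also normalize $\min F_i=0$.

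> **Algorithm 2** (the forward-backward scheme of [5]).
>
> **Initial step.** Choose $x_0=x_1\in H$.
>
> **Iterative step.** Put $z_n=x_n+\theta_n(x_n-x_{n-1})$ and
> $$p_n=\operatorname{prox}_{\mu_ng_1}(z_n-\mu_n\nabla f_1(z_n)),\qquad y_n=\beta_nz_n+(1-\beta_n)p_n,$$
> $$q_n=\operatorname{prox}_{\kappa_ng_2}(y_n-\kappa_n\nabla f_2(y_n)),\qquad x_{n+1}=\alpha_ny_n+(1-\alpha_n)q_n.$$

The behavior in Corollary 3.1 cannot occur here.

**Theorem 4.1.** *Let $\tau>0$, $\alpha_n,\beta_n\in[\tau,1-\tau]$, and $\mu_n,\kappa_n\in[\tau,2-\tau]$. There are $C,\gamma>0$, depending only on $\tau$ and $\vartheta$, such that*
$$e_N:=F_1(p_N)+F_2(q_N)+\|z_N-p_N\|^2+\|y_N-q_N\|^2\le C\|x_1-u\|^2N^{-\gamma}.$$

*Proof.* Consider one half-step $z\mapsto p\mapsto y$, and drop the indices. Moving an affine function from $f$ to $g$ does not alter the step. We may thus assume that $f,g\ge0$ and that both vanish at $u$. Then $\|\nabla f\|^2\le2f$.

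Let $w=z-\mu\nabla f(z)$ and $v\in\operatorname{dom}g$. We use
$$\langle\nabla f(z),v-z\rangle\le f(v)-f(z)-\tfrac12\|\nabla f(z)-\nabla f(v)\|^2,$$
$$\|\nabla f(z)-\nabla f(v)\|^2\ge(1-\tfrac\tau2)\|\nabla f(z)\|^2-\tfrac2\tau\|\nabla f(v)\|^2.$$
As $\mu\le2-\tau$, they give $\|w-v\|^2\le\|z-v\|^2+Cf(v)-\mu\tau f(z)$. We also have $\|p-v\|^2\le\|w-v\|^2+2\mu(g(v)-g(p))$ and $f(p)\le2f(z)+\|z-p\|^2$. Taking the convex combination that defines $y$, we obtain
$$\|y-v\|^2\le\|z-v\|^2+CF(v)-c\big(F(p)+\|z-p\|^2\big).$$
Replacing the center $v$ by any $x$ changes $\|y-v\|^2-\|z-v\|^2$ by $2\langle y-z,v-x\rangle$. Young's inequality then yields

$$\|y-x\|^2\le\|z-x\|^2+C\big(F(v)+\|v-x\|^2\big)-c\big(F(p)+\|z-p\|^2\big).\tag{4.1}$$

Apply (4.1) to the two halves of iteration $n$, with $x=x_{m+1}$ and with $v=p_m$ and $v=q_m$, respectively. This gives
$$\|x_{n+1}-x_{m+1}\|^2\le\|z_n-x_{m+1}\|^2+Ce_m-ce_n.$$
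Put $s_n=e_n+\|x_{n+1}-x_n\|^2$, and note that $s_n\le Ce_n+2\theta_n^2\|x_n-x_{n-1}\|^2$. Lemma 2.1, applied for $m<n\le N$, shows that $\sum_{n=m}^Ns_n\le C(N-m+1)s_m$. Similarly, (4.1) with $x=v=u$ gives $\sum s_n\le C\|x_1-u\|^2$. Lemma 2.2 completes the proof. □

We next measure the loss caused by small fluctuations. For the rest of the section, let $g_1=g_2=0$ and $\theta_n=0$. With $a_n=(1-\beta_n)\mu_n$ and $b_n=(1-\alpha_n)\kappa_n$, Algorithm 2 becomes

$$y_n=x_n-a_n\nabla f_1(x_n),\qquad x_{n+1}=y_n-b_n\nabla f_2(y_n).\tag{4.2}$$

Fix $a,b\in(0,1)$. Let $W_\epsilon(N)$ be the supremum of $f_1(x_{N+1})+f_2(x_{N+1})$ over all Hilbert spaces, all such $f_1,f_2$, all $x_1$ with $\|x_1-u\|\le1$, and all steps satisfying
$$|a_n/a-1|\le\epsilon,\qquad|b_n/b-1|\le\epsilon.$$
The *loss in the exponent* is
$$\Delta(\epsilon)=\limsup_{N\to\infty}\frac{\log(NW_\epsilon(N))}{\log N}.$$
By scaling, an example with $\|x_1-u\|=R$ bounds $W_\epsilon(N)$ from below by its final error divided by $R^2$.

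**Theorem 4.2.** *There are $c,C,\epsilon_0>0$, depending only on $a,b$, such that $c\epsilon\le\Delta(\epsilon)\le C\epsilon$ for $0<\epsilon\le\epsilon_0$.*

*Proof of the upper bound.* A short gradient step is a proximal step, as observed by Moreau [17]. Explicitly, for $0<t<1$ put
$$\psi_t(x)=\max_v\{tf_2(x+v)-\tfrac12\|v\|^2\}.$$
This function is convex, $\psi_t\ge tf_2$, and $\psi_t(u)=0$. At $x=y-t\nabla f_2(y)$, the maximizer is $v=y-x$, and $y-x\in\partial\psi_t(x)$. Hence $\operatorname{prox}_{\psi_t}=I-t\nabla f_2$.

At the same point, $\psi_t(x)\ge t(1-t)f_2(y)$. For $t'\le t$, it follows that
$$\psi_t\ge\psi_{t'}\ge\Big(1-\frac{t-t'}{t(1-t)}\Big)\psi_t.$$
Thus iteration $n$ is a forward-backward step for $G_n=a_nf_1+\psi_{b_n}$, and $G_n\le(1+C\epsilon)G_m$ for all $m,n$.

Put $s_n=G_n(x_{n+1})$. Summing Lemma 2.3 with $v=u$ gives $\sum s_n\le1/2$. Summing it over $n>m$ with $v=x_{m+1}$ gives $\sum_{n=m}^Ns_n\le(1+C\epsilon)(N-m+1)s_m$. By Lemma 2.2, $W_\epsilon(N)\le CN^{-1/(1+C\epsilon)}$.

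*Proof of the lower bound.* Assume that $\epsilon\le1/50$, and fix $k\ge1$. Put $\rho=\min\{a,b\}$, $C_1=18/\rho+36$, $q=1+\epsilon/20$, and $\Lambda=10^4$. For $1\le j\le k$, let
$$h_j=4C_1q^j,\qquad\sigma_j^2=10^{-6}\epsilon^2\Lambda^{j-k},\qquad m_j=\lceil h_j/(2\sigma_j^2)\rceil.$$
Let $N=\sum m_j$ and $\sigma_0^2=1/N$. On $\mathbb R^{k+2}$ with coordinates $(s,\xi_0,\dots,\xi_k)$, write $w_j=\sigma_j\xi_j$ and define
$$L_j=w_0+\sum_{1\le i<j}(4w_i-3h_i)-w_j,\qquad\ell_j=L_j+(-1)^j\frac{\epsilon s}2,$$
$$\Phi_\pm=\max\{0,\ \ell_1\pm s,\ \dots,\ \ell_k\pm s\}.$$
Every affine piece has slope at most $3$.

Let $af_1$ and $bf_2$ be the Moreau envelopes $\min_{x'}\{\Phi_\pm(x')+\frac\rho2\|x'-x\|^2\}$ of $\Phi_+$ and $\Phi_-$. They are nonnegative, vanish at $u=0$, have $\rho$-Lipschitz gradients, and are at least $\Phi_\pm-C_1$. Their gradients are subgradients of $\Phi_\pm$ at points within distance $3/\rho$. Since $\|y_n-x_n\|\le6$, both gradients in iteration $n$ are convex combinations of gradients of pieces that are within $C_1$ of the maximum at $x_n$.

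Take $a_n=a(1+t_n)$ and $b_n=b(1-t_n)$ with $t_n=\pm\epsilon$. As long as the zero piece is not used,
$$x_{n+1}=x_n-2\sum_j\pi_j\nabla\ell_j-2t_n\nabla s$$
for some probability vector $\pi$. Hence the choice of $t_n$ moves $s$ in either desired direction, by an amount in $[\epsilon,3\epsilon]$.

Start from $s=-4h_1/\epsilon$, $w_0=18h_1/\epsilon+2$, and $w_j=0$ for $j\ge1$. Stage $j$ lasts $m_j$ iterations and steers $s$ toward $(-1)^j4h_j/\epsilon$. After a transition of at most $10h_j/\epsilon^2$ iterations, $s$ stays within $1$ of this target. Stage $1$ has no transition.

We claim that stage $j$ uses only $\ell_{j-1},\ell_j$ during its transition, and only $\ell_j$ afterwards. Assume this up to the present point, which lies in stage $j$. Let $U_i$ be $\sigma_i^2$ times the sum of the past weights $2\pi_i$. Then
$$w_i=U_i-4\sum_{l>i}\Lambda^{i-l}U_l\qquad(i\ge1),$$
and $|U_i/h_i-1|\le10^{-4}$ for $i<j$. Hence $|w_i/h_i-1|\le10^{-3}$ for $1\le i<j$, and $w_i=0$ for $i>j$. Also $v:=w_j/h_j$ lies in $[0,1.001]$, and $v\le0.001$ during the transition.

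Since $L_{i+1}-L_i=5w_i-3h_i-w_{i+1}$, we have, up to an error of $0.02$,
$$\frac{L_{i+1}-L_i}{h_i}=\begin{cases}1,&i\le j-2,\\2-v,&i=j-1,\\5v-3,&i=j,\\-3,&i>j.\end{cases}$$
Thus $L_j$ exceeds every other $L_i$ of the same parity by at least $h_j/2>C_1$. During the transition, the same holds for $L_{j-1}$. Moreover, $\max_iL_i\le L_j+3h_j$. After the transition, it follows that $\ell_j-\ell_i\ge h_j-\epsilon>C_1$ for $i$ of the opposite parity.

Finally, $w_0$ decreases by $2/N$ per iteration, and $|s|\le5h_j/\epsilon$. Therefore
$$\ell_j\pm s\ge\frac{18h_1}\epsilon+0.9\sum_{i<j}h_i-2h_j-\frac{10h_j}\epsilon\ge h_j>C_1.$$
So the zero piece is not used, and the claim follows by induction.

The last estimate also gives $f_1(x_{N+1})\ge h_k/2$. Since $\|x_1\|^2\le C_\epsilon N$ and $N\le C_\epsilon\Lambda^k$, we get $NW_\epsilon(N)\ge c_\epsilon q^k$. Letting $k\to\infty$ yields $\Delta(\epsilon)\ge\log q/\log\Lambda$. □

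For two noiseless observations $v_i=\mathscr A_iu$ of one image, the least squares model is
$$f_i(x)=\tfrac12\|\mathscr A_ix-v_i\|^2,\qquad\|\mathscr A_i\|\le1.$$
Define $\Delta_{\rm LS}(\epsilon)$ like $\Delta(\epsilon)$, allowing only these functions, with arbitrary bounded linear $\mathscr A_i$. We translate $u$ to $0$ and write $Q_i=\mathscr A_i^*\mathscr A_i$.

**Theorem 4.3.** *There are $c,C,\epsilon_0>0$, depending only on $a,b$, such that*
$$e^{-C/\epsilon}\le\Delta_{\rm LS}(\epsilon)\le e^{-c/\epsilon}\qquad\text{for }0<\epsilon\le\epsilon_0.$$

*Proof of the upper bound.* Compressing $Q_1,Q_2$ to the span of the iterates changes neither the iterates nor the error. We may therefore assume that $H$ is finite-dimensional, and we complexify it.

*Step 1: a normal form.* Write $a_n=a(1+s_n)$ and $b_n=b(1+t_n)$. Put
$$X=aQ_1,\quad Y=bQ_2,\quad J=(I-X)^{1/2},\quad X'=XJ^{-2},\quad Z=JYJ,\quad A=X+Z.$$
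Then $0\preceq A\preceq I$, and $\xi_n=Jx_n$ satisfies $\xi_{n+1}=(I-A-t_nZ)(I-s_nX')\xi_n$. Since $Z\preceq A$ and $X'\preceq A/(1-a)$, we can write $Z=A^{1/2}U_1A^{1/2}$ and $X'=A^{1/2}U_2A^{1/2}$ with $\|U_i\|\le C$. For $v_n=A^{1/2}\xi_n$, this gives

$$v_{n+1}=(I-A)v_n+AE_nv_n,\qquad E_n=-t_nU_1-s_n(I-A)U_2+s_nt_nU_1AU_2.\tag{4.3}$$

We have $\langle Xx_n,x_n\rangle=\langle X'\xi_n,\xi_n\rangle$. Since $J^{-1}=J(I+X')$, we also have $\|Y^{1/2}x_n\|\le\|Z^{1/2}\xi_n\|+\|X'\xi_n\|$. Hence $f_1(x_n)+f_2(x_n)\le C\|v_n\|^2$.

Reverse time by putting $w_j=v_{N+2-j}$. All sequences below are indexed by $1\le j\le N+1$ and extended by zero. With $E$ denoting multiplication by the reversed sequence $E_n$, equation (4.3) reads

$$w=w^0+\mathcal KEw,\qquad w^0_j=(I-A)^{N+1-j}A^{1/2}\xi_1,\qquad(\mathcal Kw)_j=\sum_{l>j}A(I-A)^{l-j-1}w_l.\tag{4.4}$$

*Step 2: a norm.* Fix an integer $k\ge3$, and put $\delta=1/k$ and $p=2+1/\log k$. Define
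$$[\phi]^2=\sup_{m\ge1}m^{2\delta-1}\sum_{j\le m}\|\phi_j\|^2,\qquad\|w\|_*=\inf\{\|B\|_p[\phi]:w_j=B\phi_j\text{ for all }j\},$$
where $B$ may have any finite number of columns. To verify the triangle inequality, scale two factorizations so that $\|B\|_p=[\phi]$ and $\|B'\|_p=[\phi']$. Then concatenate them and use $\|(B,B')\|_p^2\le\|B\|_p^2+\|B'\|_p^2$.

Clearly $\|w_1\|\le\|w\|_*$. A scalar sequence can be absorbed into $\phi$, and a fixed operator into $B$. Thus (4.3) gives $\|Ew\|_*\le C\epsilon\|w\|_*$.

*Step 3: the key estimate.* We prove that every sequence $w$ satisfies

$$\|\mathcal Kw\|_*\le C\log k\,\|w\|_*.\tag{4.5}$$

Let $w=B\phi$ with $\|B\|_p=1$ and $[\phi]\le1$. Summation by parts and Jensen's inequality give the first of the following bounds for $0<\rho<1$. The Cauchy–Schwarz inequality gives the other two:

$$\sum_l\rho^{l-1}\|\phi_l\|^2\le(1-\rho)^{2\delta-1},\quad\sum_l\rho^{l-1}\|\phi_l\|\le(1-\rho)^{\delta-1},\quad\sum_{l\le j}\|\phi_l\|\le j^{1-\delta}.\tag{4.6}$$

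Let $\Pi_i$ be the spectral projection of $A$ for $(0,2^{-i-1}]$, and let $h=\sum_{l\ge1}A(I-A)^{l-1}w_l$. For $2^i\le j<2^{i+1}$, split

$$(\mathcal Kw)_j=(I-\Pi_i)(\mathcal Kw)_j-\sum_{l\le j}\Pi_iA(I-A)^{l-j-1}w_l+\Pi_i(I-A)^{-j}h,\tag{4.7}$$

where the negative powers are taken on the range of $\Pi_i$. We write each term as $B'\phi'_j$, with $B'$ independent of $i,j$, such that $\|B'\|_p\le C\log k$ and

$$\sum_{2^i\le j<2^{i+1}}\|\phi'_j\|^2\le C2^{i(1-2\delta)}.\tag{4.8}$$

Since (4.8) implies $[\phi']\le C$, this will prove (4.5).

For the first term, take $B'=B^\#$ from Lemma 2.5, and put $r=1-2^{-i-2}$. For fixed $i$, the map from $(r^j\phi_j)$ to $(r^j\phi'_j)$ is a convolution with symbol $(B^\#)^{-1}\psi_\zeta(A)B$, where
$$\psi_\zeta(\lambda)=\frac{\lambda}{\zeta-1+\lambda}\mathbf 1_{\{\lambda>2^{-i-1}\}},\qquad|\zeta|=r.$$
For $\lambda>2^{-i-1}$, we have $|\zeta-1+\lambda|\ge\max\{\lambda/2,|\zeta-1|/3\}$. Hence $|\psi_\zeta|\le2$, and the integral of $|\psi_\zeta'|=|\zeta-1|/|\zeta-1+\lambda|^2$ over this range is at most $12$. Thus $\|\psi_\zeta\|_{BV}\le14$. Plancherel's theorem and (4.6) now give (4.8), because $r^j\ge1/2$ for $j<2^{i+1}$.

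For the second term, take $B'=B^\#$ again. Each function $\lambda(1-\lambda)^{l-j-1}\mathbf 1_{\{\lambda\le2^{-i-1}\}}$ has $BV$ norm at most $C2^{-i}$. By (4.6), $\|\phi'_j\|\le C2^{-i\delta}$.

For the third term, let $P_m=\Pi_m-\Pi_{m+1}$. By (4.6), $\|P_mh\|\le2^{1-m\delta}\|P_mB\|$. Also $\sum_m\|P_mB\|^p\le1$, since passing to the diagonal blocks of $BB^*$ does not increase its Schatten norm. Let $B_1$ have the orthogonal columns
$$h_t=2^t\sum_{tk\le m<(t+1)k}P_mh,\qquad t\ge0,$$
of which only finitely many are nonzero. Hölder's inequality gives $\|B_1\|_p\le2k^{1/2-1/p}\le C$. Furthermore, $\Pi_ih=\Pi_iB_1\zeta_i$, where $\zeta_i$ has entries $2^{-t}$ for $t\ge\lfloor i/k\rfloor$ and $0$ otherwise. So $\|\zeta_i\|\le4\cdot2^{-i\delta}$. The function $(1-\lambda)^{-j}\mathbf 1_{(0,2^{-i-1}]}$ has $BV$ norm at most $8$. Taking $B'=B_1^\#$ therefore gives $\|\phi'_j\|\le C2^{-i\delta}$; if $B_1=0$, the term vanishes. This proves (4.5).

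*Step 4: conclusion.* The function $(1-\lambda)^n\sqrt\lambda$ has $BV$ norm at most $2(n+1)^{-1/2}$. Lemma 2.5, applied to the column $\xi_1$, factors $w^0$ with $\|\phi_j\|\le2(N+2-j)^{-1/2}$. Hence $\|w^0\|_*^2\le C_kN^{2\delta-1}\log(N+1)$.

Choose $k=\lfloor e^{c/\epsilon}\rfloor$, with $c$ so small that $\|\mathcal KEw\|_*\le\frac12\|w\|_*$. By (4.4), $\|v_{N+1}\|\le\|w\|_*\le2\|w^0\|_*$. Thus $\Delta_{\rm LS}(\epsilon)\le2/k$, which gives the assertion after decreasing $c$.

*Proof of the lower bound.* Assume that $\epsilon\le1/2$. We work in complex coordinate spaces, regarded as real Hilbert spaces.

*Step 1: an amplifier.* On the unit disc, put
$$\ell(z)=\frac\epsilon{10}\log\frac{1+z}{1-z},\qquad M(z)=e^{i\ell(z)},\qquad\chi(z)=\frac1{\cos\ell(z)}=\sum_j\chi_jz^j,$$
where the last series is the Taylor series at $0$. The function $\ell$ has a small imaginary part and an unbounded real part. In particular, $e^{-\pi\epsilon/10}\le|M|^2\le e^{\pi\epsilon/10}$.

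Let $M_d$ be multiplication by $M$ modulo $z^{d+1}$. It is lower triangular with unit diagonal, and both $M_d$ and its inverse have norm at most $e^{\pi\epsilon/20}$. Hence

$$\big|\|M_dw\|^2-\|w\|^2\big|\le\tfrac\epsilon2\|w\|^2.\tag{4.9}$$

Since $\ell$ is odd, $\chi$ is even and the even part of $M\chi$ is $1$. That is,

$$\chi_0=1,\qquad\chi_j=0\ \text{ for odd }j,\qquad(M\chi)_j=0\ \text{ for even }j>0.\tag{4.10}$$

The product formula for the cosine shows that $\sec t$ has nonnegative Taylor coefficients, and that the coefficient of $t^{2n}$ is at least $(2/\pi)^{2n}$. The coefficients of $\ell$ are also nonnegative. For $n=\lceil e^{10\pi/\epsilon}\rceil$, those of degree at most $2n$ sum to at least $\pi$. With the odd number $d=4n^2+1$, it follows that $\sum_{j=1}^d\chi_j\ge4^n$. Thus $\hat\chi=(\chi_1,\dots,\chi_d)$ has norm $\rho\ge4$, and $d\le e^{C/\epsilon}$.

*Step 2: a chain of amplifiers.* Let $k=Gd$ with $G\in\mathbb N$. Split $w\in\mathbb C^{k+1}$ into $w_0$ and consecutive groups $w^{(1)},\dots,w^{(G)}$ of length $d$. Put $\sigma_0(w)=w_0$ and $\sigma_g(w)=\langle w^{(g)},\hat\chi\rangle/\rho$, using the complex inner product. Define a lower triangular matrix $L$ with unit diagonal by
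$$(Lw)_0=w_0,\qquad\big(\sigma_{g-1}(w),(Lw)^{(g)}\big)=M_d\big(\sigma_{g-1}(w),w^{(g)}\big).$$
Summing (4.9) over the groups gives $L^*L=I+\epsilon U$ with $\|U\|\le1$.

For $1\le j\le k$, put $L_j=I$ if $j$ has an odd position in its group, and $L_j=L$ otherwise. Let $R_jw$ minimize $\|L_j\cdot\|$ among the vectors that agree with $w$ in coordinates below $j$. Then $\|R_j\|\le2$, and $(L_jR_jw)_l=0$ for $l\ge j$.

Let $\Gamma_g=R_{gd}\cdots R_{(g-1)d+1}$. This map leaves the coordinates before group $g$ unchanged. By (4.10) and induction on the position, it replaces $w^{(g)}$ by $\sigma_{g-1}(w)\hat\chi$. Since $d$ is odd, it sets all later coordinates to zero. Therefore

$$\sigma_g(\Gamma_gw)=\rho\,\sigma_{g-1}(w),\qquad\|\Gamma_gw\|\le\|w\|+\rho|\sigma_{g-1}(w)|.\tag{4.11}$$

*Step 3: realization by (4.2).* Let $t$ be a large integer, $\Lambda=t^3$, and $D=\operatorname{diag}(\lambda_0,\dots,\lambda_k)$ with $\lambda_j=\Lambda^{j-k-1}$. Put $w=D^{1/2}x$ and
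$$aQ_1=\tfrac12D^{1/2}(I+U)D^{1/2},\qquad bQ_2=\tfrac12D^{1/2}(I-U)D^{1/2}.$$
Then $0\preceq Q_i\preceq I$ for large $t$. Phase $j$ consists of $m=t/\lambda_j$ iterations. Its steps are $(a,b)$ if $L_j=I$, and $(a(1+\epsilon),b(1-\epsilon))$ otherwise. We claim that it maps $w$ to a vector $w'$ with

$$\|w'-R_jw\|\le Ct^{-1/2}\|w\|.\tag{4.12}$$

Let $X=a_nQ_1$ and $Y=b_nQ_2$ in this phase, and put $Y'=Y(I-Y)^{-1}$. One iteration is $x\mapsto x-(I-Y)(X+Y')x$. This is a unit gradient step for $\frac12\mathcal G$, where $\mathcal G(x)=\langle(X+Y')x,x\rangle$, in the norm $|x|^2=\langle(I+Y')x,x\rangle$. In this norm, the gradient is $1$-Lipschitz. Moreover,
$$\|x\|^2\le|x|^2\le2\|x\|^2,\qquad\|L_jw\|^2\le\mathcal G(x)\le(1+C/\Lambda)\|L_jw\|^2.$$
Summing Lemma 2.3 and using the decrease of $\mathcal G$, we see that the endpoints $x,x'$ of the phase satisfy
$$\mathcal G(x')+\tfrac1m|x'-v|^2\le\mathcal G(v)+\tfrac1m|x-v|^2.$$

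Take $\|w\|=1$ and $v=D^{-1/2}R_jw$, so that $|x-v|^2\le C/\lambda_j$. We obtain
$$\|L_jw'\|^2\le\|L_jR_jw\|^2+C/t,\qquad\|x'-v\|^2\le Cm.$$
By the second bound, the coordinates of $w'-w$ below $j$ have squared norm at most $C\lambda_{j-1}m=C/t^2$. Hence $\|R_jw'-R_jw\|\le C/t$. By the first bound and Pythagoras' theorem,
$$\|L_j(w'-R_jw')\|^2=\|L_jw'\|^2-\|L_jR_jw'\|^2\le C/t.$$
This proves (4.12).

*Step 4: growth.* Choose $t=\lceil Cd^29^d\rceil$ with a large $C$. By (4.12), the $d$ phases of group $g$ together differ from $\Gamma_g$ by at most $1/4$ in operator norm. Suppose that $\|w\|\le2|\sigma_{g-1}(w)|$ before these phases. By (4.11), their output $w'$ satisfies
$$|\sigma_g(w')|\ge(\rho-\tfrac12)|\sigma_{g-1}(w)|,\qquad\|w'\|\le(\rho+\tfrac52)|\sigma_{g-1}(w)|\le2|\sigma_g(w')|.$$
Starting from $w=(1,0,\dots,0)$, we therefore end with $\|w\|\ge3^G$, and so with $f_1+f_2\ge9^G/2$.

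Here $\|x_1\|^2=\Lambda^{k+1}$, and the total number of iterations satisfies $t\Lambda^k\le N\le2t\Lambda^k$. Letting $G\to\infty$ gives
$$\Delta_{\rm LS}(\epsilon)\ge\frac{\log9}{d\log\Lambda}\ge\frac c{d^2}\ge e^{-C/\epsilon}.\qquad\square$$

## 5. CONCLUSIONS

The freedom to vary the relaxation parameters in (1.2) is harmless for convergence, but it has a definite cost for the last iterate. For two nonexpansive mappings, each change takes a square root of the worst-case rate. For forward-backward operators with parameters in the stated ranges, a polynomial rate remains. For gradient steps without inertia, fluctuations of small relative size $\epsilon$ lower the exponent by order $\epsilon$ on smooth convex problems. On least squares problems, they lower it by an amount that is positive but exponentially small in $1/\epsilon$.

The lower bounds use specially chosen schedules and unbounded dimension, so they do not predict the outcome of the particular experiments in [5]. We have not determined the best exponent in Theorem 4.1 or the sharp constants in Theorems 4.2 and 4.3.
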